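# Worst-Case Maximum-Margin Features Need $R^{4-o(1)}$ Training Users to Serve New Users

Claude

*Autonomous unpublished manuscript*

## Abstract

A low-norm factorization predicts for a new user by running an SVM on the learned item features. At margin $1/R$, every factorization that fits the data generalizes on the existing users once there are about $R^2$ ratings per user and per item. We show that this guarantee does not extend to new users. With $R^{4-o(1)}$ fully observed, noiseless training users and $R^4$ items, the hard-margin max-norm problem can have an optimal solution whose features give constant error on new users, for every slack cost of the SVM. The construction places a locally decodable code in the features. For independent users and uniformly sampled ratings, we prove an upper bound showing that the exponent 4 is correct. The lower bound concerns a bad choice among the solutions: for separable data, averaging maximum-determinant solutions restores the exponent 2.

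## 1 Introduction

Maximum-margin matrix factorization (MMMF), introduced by Srebro, Rennie and Jaakkola [1], fits the observed entries $S$ of a sign matrix $Y\in\{\pm1\}^{n\times m}$ with a product $X=UV'$ of low norm. Suppose the rows of $V$ (items) have norm at most one, the rows of $U$ (users) have norm at most $R$, and the observations are fit with margin one. Then the error on the rest of $Y$ is at most $R^2(n+m)/|S|$, up to logarithmic factors [1, 2, 3]. This holds for *all* such factorizations, so it does not matter which one the solver returns.

For a user who arrives after training, Section 4 of [1] proposes keeping $V$ and learning one more row of $U$ with an SVM. This is often called *folding in*. The error bounds of [1] do not cover it, since they concern only the rows that took part in training. General bounds for learning to learn [4, 5] do cover it, but when every item has its own free feature vector they grow polynomially with $m$. One might expect the bound for existing users to carry over. About $R^2$ fully observed users would then suffice to learn features for the whole population.

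In this paper we show that the correct exponent is four. For independent users and uniformly sampled ratings, a bound valid for all low-norm factorizations holds with one additional term, $R^4/n$, up to logarithmic factors (Section 3). Our main result is that this term is necessary up to a factor $R^{o(1)}$, whenever $m\ge R^4$ and $n\ge R^3$ (Sections 4 and 5). It is necessary even if the population is separable, all training ratings are observed, and the bound is only required to hold for optimal solutions of the max-norm problem. In Section 6 we show that for separable populations a suitable choice of features avoids the term.

## 2 New Users as a Test of Feature Learning

A *population* is a distribution $\mu$ on $\{\pm1\}^m$. The rows $y_1,\dots,y_n$ of $Y$ are drawn independently from $\mu$. Each training user rates $d$ items, chosen uniformly and independently, so $|S|=nd$ counting repetitions. The observed hinge loss is
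$$\hat h_S(X)=\frac1{|S|}\sum_{ia\in S}(1-Y_{ia}X_{ia})_+ .$$

A *feature matrix* is a matrix $V$ with $m$ rows $V_a$ of norm at most one, and any number of columns. The max-norm $\|X\|_{\max}$ is the least $R$ such that $X=UV'$ for a feature matrix $V$ and rows $|U_i|\le R$. The hard-margin max-norm problem minimizes $\|X\|_{\max}$ subject to $Y_{ia}X_{ia}\ge1$ on the observed entries. Its solution includes a factorization attaining the norm.

**Definition 1.** *A population is $R$-separable if there is a feature matrix $V^*$ such that every $y$ in its support has a vector $u$ with $|u|\le R$ and $y_a\langle u,V^*_a\rangle\ge1$ for all $a$.*

A new user $y\sim\mu$ rates $d'$ independent uniform items $a_1,\dots,a_{d'}$ and is folded in by solving
$$\text{minimize }\ \tfrac12|u|^2+c\sum_{t}\bigl(1-y_{a_t}\langle u,V_{a_t}\rangle\bigr)_+ .\tag{1}$$
Let $\operatorname{err}_{c,d'}(V)$ be the probability that the solution has $y_a\langle u,V_a\rangle\le0$ on a further uniform item $a$. The probability is over the new user, the rated items and $a$.

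The following leave-one-out bound is standard (see [6]).

**Lemma 1.** *Let $F$ be the optimal value of (1) with $c=1$ on $d'+1$ ratings of a new user. Then $\operatorname{err}_{1,d'}(V)\le 3\,\mathbb EF/(d'+1)$.*

*Proof.* Let $u$ be the solution, with hinge losses $\xi_t$ and dual variables $\alpha_t$. It also minimizes the objective in which the $t$th loss is replaced by $-\alpha_ty_{a_t}\langle u,V_{a_t}\rangle$. By strong convexity, removing rating $t$ therefore moves the solution by at most $\alpha_t$. The leave-one-out hinge loss is thus at most $\xi_t+\alpha_t$. We have $\sum\xi_t\le F$, and duality gives $\sum\alpha_t=F+\frac12|u|^2\le2F$. Average over $t$ and take expectations. $\square$

Throughout, $C$ denotes an absolute constant that may change between occurrences, and $L=\ln(2nm)$.

## 3 Generalization Error Bounds for New Users

**Theorem 2.** *For every population and every $R\ge1$, with probability at least $1-1/n$ over the training data, the following holds for all feature matrices $V$, all $U$ with rows of norm at most $R$, and all $d'\ge1$:*
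$$\operatorname{err}_{1,d'}(V)\le C\left(\hat h_S(UV')+\frac{R^2}{d'}+\frac{R^2(n+m)}{|S|}L^2+\frac{R^4}{n}L^4\right).\tag{2}$$

**Theorem 3.** *Let $\omega=\exp\bigl(C\sqrt{\ln R\,\ln\ln R}\bigr)=R^{o(1)}$. For all sufficiently large $R$, all $m\ge R^4$ and all $n\ge R^3$, there is an $R$-separable population with the following property. With probability at least $0.9$ over the $n$ training users, the hard-margin max-norm problem on the fully observed $Y$ has an optimal solution $X=UV'$, with $\|X\|_{\max}\le R$ and at most $2R^2$ features, such that*
$$\operatorname{err}_{c,d'}(V)\ \ge\ \frac1{50}\min\left\{1,\frac{R^4}{\omega n}\right\}\qquad\text{for all }0<c<\infty\text{ and }d'\ge R^2.\tag{3}$$
*Moreover, for a set of users of probability at least $\frac18\min\{1,R^4/(\omega n)\}$, every linear predictor on $V$, of any norm, errs on at least a $1/\omega$ fraction of the items.*

The second term in (2) is the cost of learning the new user's predictor, and the third is the known cost of predicting for existing users. The last term does not decrease as users supply more ratings. The matrix in Theorem 3 has $\hat h_S(X)=0$ for every $S$, so for large $d$ and $d'$ only this term remains. Its necessity is thus established up to $R^{o(1)}$ and logarithmic factors.

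For example, take $n=R^3$ and $m=d=d'=R^4$. The first three terms of (2) are $O(1/R)$ up to logarithms, while the error on new users is at least $1/50$.

**Tools** The proof of Theorem 2 uses three standard facts. The first is random projection [7]. If $\Gamma$ has $s$ rows and independent $N(0,1/s)$ entries, then for fixed $x,x'$ and $0<\epsilon\le1$,
$$|\langle\Gamma x,\Gamma x'\rangle-\langle x,x'\rangle|\le\epsilon|x||x'|$$
except with probability $4e^{-s\epsilon^2/C}$.

The second is Bernstein's inequality for vectors [8]. The mean of $M$ i.i.d. vectors of norm at most one and second moment at most $\sigma^2$ is within $\epsilon\le\sigma^2$ of its expectation, except with probability $2e^{-M\epsilon^2/(C\sigma^2)}$.

The third concerns $N$ independent points with average distribution $\nu$ and empirical distribution $\hat\nu$. For a finite family $\mathcal A$ of sets, with probability $1-\delta$,
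$$\nu(A)\le2\hat\nu(A)+\frac{2\ln(|\mathcal A|/\delta)}N\qquad\text{for all }A\in\mathcal A.\tag{4}$$
This follows from $\mathbb Ee^{-N\hat\nu(A)}\le e^{-N\nu(A)/2}$ and a union bound.

**From training users to new users** We measure how well $V$ serves a complete row $y$ by
$$h_\rho(V,y)=\min_{|u|\le\rho}\frac1m\sum_a\bigl(1-y_a\langle u,V_a\rangle\bigr)_+\in[0,1].$$
This quantity can be estimated from about $\rho^2$ items, each projected to about $\rho^2$ dimensions. That is the source of the fourth power.

**Lemma 4.** *For $\rho\ge1$, with probability at least $1-1/(2n)$, every feature matrix satisfies*
$$\mathbb E_{y\sim\mu}\,h_{128\rho}(V,y)\le\frac Cn\sum_ih_\rho(V,y_i)+\frac{C\rho^4L^4}n .$$

*Proof.* We may assume $\rho\le n$. Fix a power of two $\tau\in[1/n,1]$, and set $M=\lceil C\rho^2L/\tau\rceil$ and $s=\lceil C\rho^2L\rceil$. Fix a $\frac1{8\rho}$-net, of size at most $(C\rho)^s$, of the ball of radius 2 in $\mathbb R^s$. A *sketch* consists of items $a_1,\dots,a_M$ and net points $w_1,\dots,w_M$. There are at most $\exp(C\rho^4L^3/\tau)$ sketches. Each defines a function
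$$H(y)=\min_{|v|\le4\rho}\frac1M\sum_t\bigl(1-y_{a_t}\langle v,w_t\rangle\bigr)_+ .$$

Given $V$, draw the $a_t$ uniformly, draw $\Gamma$ independently, and let $w_t$ be the net point nearest to $\Gamma V_{a_t}$. We claim that for each fixed $y$, except with probability $1/(4n^2)$,
$$h_\rho(V,y)\le\tau\ \Rightarrow\ H(y)\le4\tau,\qquad\quad h_{128\rho}(V,y)>32\tau\ \Rightarrow\ H(y)>4\tau.\tag{5}$$
For $C$ large, all the events used below hold together with this probability. We include the event that $|\Gamma V_a|\le2$ for all $a$.

For the first implication, let $u$ attain $h_\rho$. Its losses lie in $[0,2\rho]$, so by Chernoff's bound their mean on the sampled items is at most $2\tau$. Also $|\Gamma u|\le2\rho$, and projection and rounding each change $\langle u,V_a\rangle$ by at most $1/4$. The vector $v=2\Gamma u$ therefore has at most twice the loss of $u$ on each sampled item.

For the second implication, the minimax theorem gives
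$$h_{128\rho}(V,y)=\max_{\alpha\in[0,1]^m}\bigl(\bar\alpha-128\rho|\bar w|\bigr),\qquad \bar\alpha=\tfrac1m\sum_a\alpha_a,\quad \bar w=\tfrac1m\sum_a\alpha_ay_aV_a .$$
A maximizer has $\bar\alpha>32\tau$ and $|\bar w|\le\bar\alpha/(128\rho)$. Let $\hat\alpha$ and $\hat w$ be the corresponding means over the sampled items. Chernoff's bound gives $\hat\alpha\ge\bar\alpha/2$. Bernstein's inequality with $\sigma^2=\bar\alpha$ gives $|\hat w|\le\bar\alpha/(64\rho)$, and projection gives $|\Gamma\hat w|\le2|\hat w|$. Using $(x)_+\ge\alpha_ax$,
$$H(y)\ge\hat\alpha-4\rho\Bigl(|\Gamma\hat w|+\frac{\hat\alpha}{8\rho}\Bigr)\ge\frac{\bar\alpha}4-\frac{\bar\alpha}8>4\tau .$$

By a union bound and Markov's inequality, every $V$ has a sketch satisfying (5) for all $n$ training users and for all but a $1/n$ fraction of the population. The family of sets $\{H>4\tau\}$ does not depend on the data. Applying (4) to it gives, simultaneously for all $V$ and all $O(L)$ values of $\tau$,
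$$\mu\{h_{128\rho}>32\tau\}\le\frac2n\bigl|\{i:h_\rho(V,y_i)>\tau\}\bigr|+\frac{C\rho^4L^3}{\tau n}.$$
Multiply by $\tau$ and sum over $\tau$. The lemma follows because every $h\in[0,1]$ satisfies $h\le64/n+64\sum_\tau\tau\mathbf 1[h>32\tau]$ and $\sum_\tau\tau\mathbf 1[h>\tau]\le2h$. $\square$

*Proof of Theorem 2.* We may assume $R\le n$. We first pass from the observed entries to the complete training rows. Condition on $Y$. For $\|X\|_{\max}\le R$, write $G_{ia}=1-Y_{ia}X_{ia}\le2R$.

Fix a power of two $\tau\in[1/2,2R]$. Projecting the factors to $\lceil CR^2L/\tau^2\rceil$ dimensions and rounding them approximates every entry of $X$ to within $\tau/4$. Threshold the resulting approximation of $G$ at $3\tau/4$. This produces a family of at most $\exp(CR^2(n+m)L^2/\tau^2)$ sets of entries which, for every $X$, has a member between $\{G>\tau\}$ and $\{G>\tau/2\}$.

Let $\nu$ be uniform on the entries. By (4), with probability $1-1/(2n)$, for all $X$ and $\tau$,
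$$\nu\{G>\tau\}\le2\hat\nu\{G>\tau/2\}+\frac{CR^2(n+m)L^2}{\tau^2|S|}.$$
Now $(1-2Y_{ia}X_{ia})_+=2(G_{ia}-\frac12)_+\le2\sum_\tau\tau\mathbf 1[G_{ia}>\tau]$. Summing over $\tau$ gives
$$\frac1n\sum_ih_{2R}(V,y_i)\le C\hat h_S(X)+\frac{CR^2(n+m)L^2}{|S|}.$$
Apply Lemma 4 with $\rho=2R$. Then apply Lemma 1, in which $\mathbb EF\le\frac12(256R)^2+(d'+1)\,\mathbb E\,h_{256R}(V,y)$. $\square$

## 4 Hiding the Training Set in the Features

At margin about $1/\sqrt k$, the features of $k$ items can hold a $k\times k$ table. We would like to assign one cell to each of $k^2$ users and record there whether that user appeared in training. A single cell, however, affects only one item. To make it affect many, we encode each row of the table with a locally decodable code. The margin constraints then force the user's predictor to run the decoder.

**The code** Fix $r\ge2$ and a prime $p\ge\max(2r+2,1000)$. Let
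$$k=p^r,\qquad h=\lfloor(p-1)/r\rfloor,\qquad I=\{0,\dots,h-1\}^r\subset\mathbb F_p^r,\qquad\eta=p^{-3}.$$
A *table* is a list $f_1,\dots,f_k$ of polynomials on $\mathbb F_p^r$ of degree less than $h$ in each variable. Their values on $I$ can be prescribed arbitrarily, and determine them. The total degree is at most $p-2$, so each polynomial sums to zero along any line:
$$\sum_{t=1}^{p-1}f_l(j+tv)=-f_l(j)\qquad\text{for all }j,v\in\mathbb F_p^r.\tag{6}$$
This is the classical local decoder for Reed–Muller codes [9, 10]. We represent the table by the $k\times pk$ matrix
$$T_{l,(x,\beta)}=\mathbf 1[f_l(x)=\beta]-1/p,\qquad x\in\mathbb F_p^r,\ \beta\in\mathbb F_p,$$
whose columns we denote by $T_{x\beta}$.

**The decoder as implications** A *claim* is a triple $(l,j,b)\in[k]\times I\times\mathbb F_p$. It is *correct* if $f_l(j)=b$. We introduce the following formal *atoms*, for all $x,v\in\mathbb F_p^r$ and $\beta\in\mathbb F_p$. A table and a claim give each atom a truth value.

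| Atom | True when |
|---|---|
| $J(i,\beta)$, $1\le i\le r$ | $j_i=\beta$ |
| $B(\beta)$ | $b=\beta$ |
| $W(i,x,\beta)$, $0\le i\le r$ | $f_l\bigl(x+(j_1,\dots,j_i,0,\dots,0)\bigr)=\beta$ |
| $Z(t,v,\beta)$, $0\le t<p$ | $\sum_{t'=1}^tf_l(j+t'v)=\beta$ |

The *rules* are all instances of
$$\begin{aligned}
W(i-1,x+\beta'e_i,\beta)\wedge J(i,\beta')&\to W(i,x,\beta),\\
&\to Z(0,v,0),\\
Z(t-1,v,\beta)\wedge W(r,tv,\beta')&\to Z(t,v,\beta+\beta'),\\
Z(p-1,v,\beta)\wedge B(\beta')&\to\bot\qquad(\beta+\beta'\ne0).
\end{aligned}$$
There are at most $2p^2k$ atoms and $3p^3k$ rules. Rules of the first three kinds always hold. By (6), those of the last kind hold if the claim is correct.

**The implications as margin constraints** Take real variables $z$, $s\in\mathbb R^k$, and $\phi(A)$ for each atom $A$. Set $\phi(\bot)=z$. Let $\mathcal G$ be a 4-wise independent family of $O(k^2)$ vectors in $\{\pm1\}^k$ [11]. We define four groups of *tests*. Each test is a linear form in the variables, and a claim gives it a label.

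| Group | Linear form | Label |
|---|---|---|
| Controls | $z$ | $+$ |
| | $\eta z-\phi(A)$, for $A$ a $J$ or $B$ atom | $+$ if $A$ is true, otherwise $-$ |
| Anchors | $\langle g,s\rangle+(\sigma+\sigma'\eta)z$, for $g\in\mathcal G$ and $\sigma,\sigma'=\pm1$ | $\operatorname{sign}(g_l+\sigma+\sigma'\eta)$ |
| Reads | $(\eta+1-1/p)z-\langle T_{x\beta},s\rangle-\phi(W(0,x,\beta))$ | $+$ |
| Rules | $\eta z+\sum_{A\text{ a premise}}\phi(A)-\phi(\text{conclusion})$ | $+$ |

The forms depend only on the table, and the labels depend only on the claim. The forms will become item features, and the labels will become a user's ratings.

**Lemma 5.** *Suppose the claim is correct. Set $z=1$, $s=e_l$, and let $\phi$ be $0$ on true atoms and $1$ on false ones. Then label times value is at least $\eta$ on every test.*

*Proof.* Controls and anchors are immediate. Every read has value exactly $\eta$. Every rule holds, so a false conclusion is offset by a false premise. $\square$

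Say that an assignment *violates* a test if label times value is at most $-\eta|z|$.

**Lemma 6.** *Suppose the claim is incorrect and the spectral norm of $T$ is at most $p\sqrt k$. Then every real assignment violates at least a $p^{-6}$ fraction of the tests in some group.*

*Proof.* Suppose not. There are fewer than $p^6$ controls, so none is violated. In particular $z>0$, and we scale to $z=1$. Every true $J$ or $B$ atom then has $\phi<2\eta$.

Let $\Delta=s-e_l$. For all but a $4p^{-6}$ fraction of $g\in\mathcal G$, none of the four anchors of $g$ is violated. The two with $\sigma=-g_l$ then give $|\langle g,\Delta\rangle|<2\eta$. By 4-wise independence and the Paley–Zygmund inequality, $|\langle g,\Delta\rangle|\ge|\Delta|/2$ for at least a $3/16$ fraction of $g$. Hence $|\Delta|\le4\eta$.

Put $\xi_x=|\langle T_{x,f_l(x)},\Delta\rangle|$. Then $\sum_x\xi_x^2\le16\eta^2p^2k$, so the mean of $\xi_x$ is at most $4p\eta$. If the read $(x,f_l(x))$ is not violated, then
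$$\phi(W(0,x,f_l(x)))<2\eta+\xi_x .$$
If a rule is not violated, then
$$\phi(\text{conclusion})<2\eta+\sum_{A\text{ a premise}}\phi(A).$$

Each direction $v\in\mathbb F_p^r$ gives a derivation tree for $\bot$. For $t=1,\dots,p-1$, let $\beta_t=f_l(j+tv)$. Start from the read for $W(0,j+tv,\beta_t)$, and use the true $J$ atoms to derive
$$W\bigl(i,\ tv+(0,\dots,0,j_{i+1},\dots,j_r),\ \beta_t\bigr),\qquad i=1,\dots,r .$$
Then derive the partial sums, ending by (6) at $Z(p-1,v,-f_l(j))$. Since $b\ne f_l(j)$, this atom and $B(b)$ yield $\bot$. Counting repeated uses of controls, the tree uses $(p-1)(2r+2)+3\le p^2$ tests.

Choose $v$ uniformly. The read or rule at any fixed position of the tree is uniform over $k$ distinct tests. Its group has at most $3p^3k$ members, so it is violated with probability at most $3p^{-3}$. The tree thus contains a violated test with probability at most $3/p$. By Markov's inequality, $\sum_t\xi_{j+tv}\le8p^2\eta$ with probability at least $1/2$.

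Some $v$ therefore satisfies this bound and has no violated test in its tree. Adding the inequalities along that tree gives
$$1=\phi(\bot)<2p^2\eta+8p^2\eta=10/p,$$
a contradiction. $\square$

## 5 An Optimal Factorization that Fails on New Users

We now prove Theorem 3. We add two things to the tests. A fixed block makes the factorization exactly optimal, and two further forms turn a small fraction of violated tests into a constant error for the SVM. All $o(1)$ terms are as $R\to\infty$.

**Parameters** Let $r=\lceil\sqrt{\ln R/\ln\ln R}\,\rceil$. Choose a prime $p$ between $x/2$ and $x$, where $x=(R/4)^{2/(r+24)}$. For large $R$ the conditions of Section 4 hold, and
$$R_0:=p^{12}\sqrt k\le R/4 .$$
Call each pair $(l,j)\in[k]\times I$ a *type*. The number of types is
$$N=(ph)^r\ge\bigl(x^2/(8r)\bigr)^r\ge R^4/\omega .$$
We also have $300p^6\le\omega$, for a suitable constant in $\omega$. Fix a function $b$ from types to $\mathbb F_p$, to be chosen below. Type $(l,j)$ makes the claim $(l,j,b(l,j))$.

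**Vectors for the tests** Let $\theta=p^{-10}$. Add a variable $z'$ and the two forms
$$z'\qquad\text{and}\qquad\theta z-z',$$
both labeled $+$ by every type. Extend the assignment of Lemma 5 by $z'=\theta/2$. For a correct claim, label times value is then at least $\theta/2$ on every form.

Use the coordinates $(z,z',\sqrt k\,s,\phi)$, of which there are at most $3p^2k$. In these coordinates each form has a coefficient vector of norm at most 3, and the assignment has squared norm at most $3p^2k$. Multiply coefficient vectors by $\sqrt{R_0}/3$ and assignments by $6/(\theta\sqrt{R_0})$. All resulting vectors have squared norm at most $R_0$, and a type whose claim is correct has margin one on every form.

**A block that fixes the optimum** Let $q$ be the largest power of two with $R_1:=\frac52\sqrt q\le R$. Let $H$ be the Sylvester–Hadamard matrix of order $q$, and define the sign matrix
$$P=(2I_8-\mathbf 1\mathbf 1')\otimes H .$$
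The matrix $(I_8-\frac14\mathbf 1\mathbf 1')\otimes H/\sqrt q$ is orthogonal and has the signs of $P$. The absolute values of its entries sum to $20q^{3/2}$. Any matrix that fits $P$ with margin one therefore has trace norm at least $20q^{3/2}$, and so has max-norm at least $20q^{3/2}/(8q)=R_1$.

This value is attained. Let $\gamma=\sqrt3/2$ and $\zeta_i=\sqrt2\,(e_i-\mathbf 1/8)\in\mathbb R^8$. For $i\in[8]$ and $\nu\in[q]$, define the *block users* and *block items* by the vectors
$$(-\gamma,\zeta_i)\otimes q^{1/4}e_\nu\qquad\text{and}\qquad(\gamma,\zeta_i)\otimes q^{-1/4}H_\nu ,$$
respectively, where $H_\nu$ is a column of $H$. Their squared norms are $R_1$, and their inner products form $P$.

Place the block and the tests in orthogonal spaces. To supply the ratings between them, take
$$\psi=\tfrac12(1,1,1,-1,0,\dots,0),\qquad\chi=(1,1,-1,1,1,\dots,1)$$
in $\mathbb R^q$. Then $H\psi$ is a sign vector and $\langle\psi,\chi\rangle=0$. Put
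$$u^\circ=(1/\gamma,0)\otimes q^{1/4}\psi,\qquad v^\circ=(1/\gamma,0)\otimes q^{-1/4}\chi .$$
Add $u^\circ$ to the vector of every type. Turn each form into two items, adding $v^\circ$ to one and $-v^\circ$ to the other.

Since $u^\circ\perp v^\circ$, inner products between types and forms are unchanged. Types have inner product $\pm1$ with block items, and block users have inner product $\pm1$ with form items. We use these signs as the remaining ratings. All squared norms are at most $R_1$, because $|u^\circ|^2=|v^\circ|^2=\frac8{15}R_1$ and $R_0\le R/4\le\frac7{15}R_1$.

Finally, divide item vectors by $\sqrt{R_1}$ and multiply user vectors by $\sqrt{R_1}$. Each table $f$ now gives a feature matrix $V^f$. With these features, every block user and every type with a correct claim is fit with margin one by a vector of norm at most $R_1$. No rating depends on $f$.

**The population** Give 50% of the $m$ columns to the two items of the form $z'$, and 45% to the two items of $\theta z-z'$. Give 1% to each of the four test groups, and 1% to the block items. Within each share, repeat the items as evenly as possible. Since $m\ge R^4\ge p^{48}k^2$, each share has $o(m)$ distinct items, so rounding changes their frequencies by factors $1+o(1)$.

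With probability $\pi=\frac12\min(1,N/n)$, a user has a uniformly random type. Otherwise the user is a uniformly random block user. The table with $f_l(j)=b(l,j)$ for all types makes every claim correct, so the population is $R$-separable.

Given the training sample, choose instead the table with
$$f_l(j)=\begin{cases}b(l,j)&\text{if type }(l,j)\text{ was sampled},\\ b(l,j)+1&\text{otherwise,}\end{cases}$$
and set $V=V^f$. All training users are fit with margin one on all items. We need three events.

1. *Every block user is sampled.* This fails with probability at most $8q\,e^{-n/(16q)}=o(1)$. When it holds, $P$ is a submatrix of $Y$, so our factorization is optimal.

2. *At least $N/4$ types are not sampled.* The number of training users who have a type is binomial with mean at most $N/2$. By Chebyshev's inequality, the event fails with probability $o(1)$.

3. *The spectral norm of $T$ is at most $p\sqrt k$.* Take $b$ uniformly random and fix the sampled types. The $f_l$ are then independent and uniform. Since $h\ge2$, the code contains the affine functions, so the values of each $f_l$ are pairwise independent and uniform. The rows of $T$ are thus independent, with squared norm at most $k$ and second-moment matrix of norm $1/p$. The matrix Chernoff bound [12] says that a sum of independent $D\times D$ positive semi-definite matrices of norm at most $\Lambda$, whose mean has norm $\lambda$, has norm above $t\lambda$ with probability at most $D(e/t)^{t\lambda/\Lambda}$, for $t\ge e$. With $t=p^3$ the failure probability is at most $pk(e/p^3)^{p^2}=o(1)$.

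By averaging, we can fix $b$ so that all three events hold with probability at least $0.9$ over the training sample. Assume they do. The types that were not sampled have total probability at least
$$\pi/4=\tfrac18\min(1,N/n).\tag{7}$$

**Folding in** Fix a type that was not sampled. Its claim is incorrect. Any predictor $u$ determines an assignment $(z,z',s,\phi)$ and a number $w$, such that its predictions on the two items of a form are the value of the form plus and minus $w$. On one of the two, the term $\pm w$ does not increase label times prediction. By Lemma 6,
$$y_a\langle u,V_a\rangle\le-\eta|z|\quad\text{on test items making up at least a }p^{-6}/300\text{ fraction of the columns.}\tag{8}$$
This proves the last assertion of Theorem 3.

Now draw $d'\ge R^2\ge p^{24}k$ ratings. For $z>0$, the sets of test items in (8) are halfspaces with at most $3p^2k+1$ parameters. We use the relative VC bound [13]: in a class of VC dimension $D$, a sample of size at least $C(D\ln(1/\epsilon)+\ln(1/\delta))/\epsilon$ gives every set of measure at least $\epsilon$ an empirical measure at least $\epsilon/2$, with probability $1-\delta$.

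With probability $1-o(1)$, therefore, every $u$ with $z>0$ satisfies the inequality in (8) on at least $p^{-6}d'/600$ of the ratings. Also with probability $1-o(1)$, the numbers $n_1$ and $n_2$ of ratings of the forms $z'$ and $\theta z-z'$ satisfy $n_1-n_2\ge d'/40$.

Assume both events, and let $u$ solve (1) for any $c$. Suppose it predicts correctly on all four items of these two forms:
$$z'\pm w>0,\qquad\theta z-z'\pm w>0 .$$
Then $0<z'<\theta z$, and all four predictions are less than $\theta z$. There are two cases.

- **$\theta z>1$.** The total hinge loss is at least $\eta z\cdot p^{-6}d'/600>p\,d'/600>d'$. The zero vector has a smaller objective, a contradiction.

- **$\theta z\le1$.** Write $u=\sum_t\alpha_ty_{a_t}V_{a_t}$ with $0\le\alpha_t\le c$. Every rating of the four items has margin below one, and so has $\alpha_t=c$. Let $\kappa$ be the common factor by which coefficient vectors were scaled in $V$. Only these two forms involve $z'$, and every coefficient of $z$ is at most 2 in absolute value. Hence $z'=\kappa^2c(n_1-n_2)\ge\kappa^2cd'/40$, while $z\le2\kappa^2cd'$. This contradicts $z'<\theta z$.

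The SVM therefore errs on one of the four items, each of which fills more than a fifth of the columns. Together with (7), this gives $\operatorname{err}_{c,d'}(V)\ge\frac{1-o(1)}{40}\min(1,N/n)$, which implies (3). $\square$

## 6 Learning Features that Transfer

The features in Section 5 commit to more than the training data requires. We can prevent this by choosing, among the feasible Gram matrices $K=VV'$, the one that maximizes $\ln\det(I+K)$. This potential comes from online matrix prediction [14, 15], and averaging representations over a sequence of tasks is also a known device [16, 17].

For $t=0,\dots,n$, let $K_t$ solve the convex problem
$$\max\ \ln\det(I+K)\quad\text{s.t.}\quad K\succeq0,\ \ K_{aa}\le1,\quad\begin{bmatrix}R^2&x_i'\\x_i&K\end{bmatrix}\succeq0,\ \ Y_{ia}x_{ia}\ge1\quad(i\le t,\ ia\in S).\tag{9}$$
The block constraint says that $x_ix_i'\preceq R^2K$. Equivalently, $x_i=Vu_i$ for some $|u_i|\le R$. Let $\bar V$ be a feature matrix with
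$$\bar V\bar V'=\frac1n\sum_{t=1}^n\frac{I+K_{t-1}}2 .$$

**Theorem 7.** *If the population is $R$-separable and $d\ge2$, then in expectation over the training data,*
$$\mathbb E\operatorname{err}_{1,d-1}(\bar V)\le\frac{6R^2(n+m)}{|S|}.$$

*Proof.* The feasible sets in (9) are nonempty, compact and nested. Let $D_t\ge0$ be the decrease in the optimal value at step $t$. The objective lies in $[0,m]$, so $\sum_tD_t\le m$.

Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $(I+K_{t-1})^{-1}(I+K_t)$. Since $K_t$ is feasible at step $t-1$, first-order optimality of $K_{t-1}$ gives $\sum_a(\lambda_a-1)\le0$. Therefore
$$\sum_a(\lambda_a-1-\ln\lambda_a)\le D_t .$$
Each term is nonnegative and at least $\lambda_a/2-1$. It follows that $K_t\preceq2(1+D_t)(I+K_{t-1})$.

With Gram matrix $(I+K_{t-1})/2$, the ratings of user $t$ can thus be fit with margin one by a vector of squared norm at most $4(1+D_t)R^2$. The optimal value of (1) on these ratings is at most $2(1+D_t)R^2$. User $t$ is independent of $K_{t-1}$, so the same bound holds in expectation for a new user with $d$ ratings.

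By duality, the optimal value of (1) is a maximum of affine functions of the Gram matrix, and hence is convex in it. For $\bar V$ we obtain $\mathbb EF\le2R^2(1+m/n)$. Lemma 1 completes the proof. $\square$

## 7 Discussion

For existing users, a norm bound and a good fit are enough to obtain the rate $R^2(n+m)/|S|$. For new users, the same two properties give only (2). Reaching the better rate requires further information about how the features were chosen, as in Theorem 7. The last assertion of Theorem 3 does not involve norms, so it also applies to low-rank models and to features taken from the singular value decomposition of $X$.

Wang and Xu [18] bound the error for a new user with approximately low-rank real-valued ratings, through the perturbation of the learned subspace. In transfer learning, Du *et al* [19] and Tripuraneni *et al* [20] let all observations, and not only the number of tasks, pay for the representation. They assume that the training tasks are diverse enough to cover the new one. Theorem 2 needs no such assumption, and its one term in $1/n$ depends on $m$ only logarithmically. Aliakbarpour *et al* [21] study the complementary question of how few labels each task must supply. We know of no earlier lower bound separating new from existing users in the exponent of the margin.

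Two earlier ideas are close to our construction. In stochastic convex optimization, an arbitrary empirical minimizer can generalize much worse than a regularized one [22, 23]. Those examples are free to design the loss function, whereas here it is the value of an SVM. Briët *et al* [24] relate locally decodable codes to failures of uniform convergence for smooth functions. What Section 4 adds is a way to carry out the decoding through margin constraints, with an overhead of $R^{o(1)}$ in the norm.

The main limitation of Theorem 3 is that it exhibits one optimal solution of the max-norm problem. This suffices to rule out better bounds of the uniform kind proved in [1]. It does not show that a particular solver returns that solution, or that the exact trace norm minimizer fails. We also do not know whether $\omega$ can be replaced by a power of $\ln R$. In our construction this factor comes from the trade-off between the length of the code and the number of queries made by its decoder.
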